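# STATIONARY ABSOLUTELY REGULAR PROCESSES WITH DENSITIES ARE REARRANGEMENTS OF I.I.D. SEQUENCES, WITH APPLICATIONS TO CONDITIONAL U-STATISTICS AND HIDDEN MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for symmetric statistics are usually carried from independent to absolutely regular observations one statistic at a time. We show that the observations themselves can be carried over. A stationary absolutely regular process can be written as $Z_i=\xi_{\sigma(i)}$, with $\xi$ i.i.d., $\sigma$ a random bijection of the integers and $(Z_i,\xi_i,\sigma(i)-i)$ stationary, if and only if its finite-dimensional laws have densities with respect to the products of their marginals. No mixing rate is needed, and strong mixing at a prescribed positive rate cannot replace absolute regularity. We characterize all stationary processes with such a representation. For absolutely regular processes without densities, we find the exact limiting proportion of the sample that can be shared with an independent sample. For stationary $\rho$-mixing Markov chains, a one-sided representation with $\sigma(n)/n\to1$ exists exactly when the transition density is square integrable, and exactly when all U-statistics with integrable kernels obey the strong law. For covariates with a density, the results are applied to nearest neighbor conditional U-statistics and to discrimination in hidden Markov models.

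*Key words and phrases:* Absolute regularity, rearrangement, conditional U-statistics, Poisson embedding, Bayes risk, hidden Markov models.

## 1. Introduction

This paper concerns statistics that ignore the order of the observations, and the reason why their laws of large numbers tend to survive dependence.

Let $Z=\{Z_i,i\in\mathbb Z\}$ be a strictly stationary process with values in a standard Borel space $E$, and let $\pi$ be the law of $Z_0$. Let $\mathcal A^-$ and $\mathcal A^+_m$ be generated by $\{Z_i,i\le0\}$ and $\{Z_i,i\ge m\}$. The process is absolutely regular if
$$\beta(m)=E\Big\{\sup_{B\in\mathcal A_m^+}|P(B\mid\mathcal A^-)-P(B)|\Big\}\to0 .$$
It is strongly mixing if $\alpha(m)=\sup|P(A\cap B)-P(A)P(B)|\to0$, where $A\in\mathcal A^-$ and $B\in\mathcal A_m^+$. It is $\rho$-mixing if the maximal correlation $\rho(m)$ between these two $\sigma$-fields tends to zero. One has $\alpha\le\min(\beta,\rho)$.

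For a real Borel function $h$ on $E^k$, the U-statistic with kernel $h$ is
$$U_n(h)=\frac{(n-k)!}{n!}\sum_{\boldsymbol i}h(Z_{i_1},\dots,Z_{i_k}),\tag{1.1}$$
where $\boldsymbol i$ runs over the $k$-tuples of distinct elements of $\{1,\dots,n\}$. When $Z_i=(X_i,Y_i)$, the conditional U-statistics of Stute (1991, 1994) are the local averages
$$m_n(\boldsymbol x)=\sum_{\boldsymbol i}W_{\boldsymbol i,n}(\boldsymbol x)\,h(Y_{i_1},\dots,Y_{i_k}),\tag{1.2}$$
whose weights favor the tuples with $(X_{i_1},\dots,X_{i_k})$ near $\boldsymbol x$.

For independent data, integrability of $h$ suffices for the strong law of (1.1) (Hoeffding (1961)) and for the mean consistency of the usual versions of (1.2) (Stute (1994)). Under absolute regularity, Aaronson et al. (1996) proved the strong law for kernels dominated by a product of integrable functions. Arcones (1998) used moment bounds that are uniform over the joint laws. Harel and Puri (2004) studied (1.2) under the rate
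$$\sum_{m\ge1}m\,\beta^{1-1/r}(m)<\infty\qquad(r>1),\tag{1.3}$$
with conditionally independent responses and a moment condition on $\sup_{\boldsymbol i}|h(Y_{i_1},\dots,Y_{i_k})|$. For independent data that moment condition amounts to boundedness of $h$.

Each of these results recovers the limit of the independent case by estimates made for one statistic. But a symmetric statistic sees only the set of observed values. We therefore ask whether that set could have come from an independent sequence.

We call $Z$ a **rearrangement** (of an i.i.d. sequence) if it can be defined together with an i.i.d. sequence $\{\xi_j,j\in\mathbb Z\}$ of law $\pi$ and a random bijection $\sigma$ of $\mathbb Z$ so that
$$Z_i=\xi_{\sigma(i)}\ \text{ for all } i,\qquad\text{and}\qquad\{(Z_i,\xi_i,\sigma(i)-i),\,i\in\mathbb Z\}\ \text{ is stationary.}\tag{1.4}$$
No observation is discarded, added or perturbed. All of the dependence lies in $\sigma$, which depends on $\xi$. Stationarity forces the first $n$ terms of the two sequences to coincide, apart from order, up to $o(n)$ terms.

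Our main result is that a stationary absolutely regular process is a rearrangement if and only if the law of $(Z_1,\dots,Z_n)$ is absolutely continuous with respect to $\pi^n$ for every $n$. It requires no mixing rate, no bound on the densities and no Markov property.

The closest earlier results are the following. Berbee's (1979) coupling makes separated blocks independent, but it omits the gaps and keeps the dependence within blocks. For countable $E$, representations like (1.4) come from invariant matchings of equal symbols; see Meshalkin (1959) and Holroyd and Peres (2005) for such matchings. They are of no use when $\pi$ has no atoms, since independent realizations then have no value in common.

Tsirelson (2006) showed that a sequence whose successive conditional densities have a divergent sum has, in distribution, the same infinite range as an i.i.d. sequence. That statement does not control the permutation, so it does not compare finite samples. Neumann (1998) coupled density estimators for weakly dependent and independent data under mixing rates and regularity conditions on the conditional densities. De Bernardini, Gallesco and Popov (2018) compared the unordered sample of a Markov chain with an independent one in total variation. Their transition density is Hölder continuous on a compact space and satisfies $\sup|p-1|<1$. Han and Niles-Weed (2024) gave comparisons for randomly permuted independent observations with unequal laws.

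Like Neumann and Tsirelson, and like the soft local time method of Popov and Teixeira (2015), we embed the observations in a Poisson process. Two difficulties are new. An observation may be singular given its infinite past, so the process cannot be embedded in time order. Also, the usual embedding drifts away from the original time scale and is not stationary. We reveal the observations in infinitely many stationary layers, obtain conditional densities in this new order from an entropy bound, and let the layers fill the time axis exactly through a sequence of stable queues.

Section 2 states the results. Section 3 applies them to (1.2), to discrimination and to hidden Markov models. Section 4 contains the proofs of the results of Section 2.

## 2. Assumptions and main results

Write $D(\cdot\|\cdot)$ for relative entropy. For a stationary process $W$ with values in $E$, put
$$I(W)=\sup_{n\ge1}n^{-1}D\big(\mathrm{Law}(W_1,\dots,W_n)\,\|\,\pi^n\big).$$
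In particular $I(W)\le\log K$ if $\mathrm{Law}(W_1,\dots,W_n)\le K^n\pi^n$ for all $n$. We shall refer to the following conditions.

(i) For every $n$, the law of $(Z_1,\dots,Z_n)$ is absolutely continuous with respect to $\pi^n$.

(ii) For every Borel set $A$, $n^{-1}\sum_{i=1}^n1_A(Z_i)\to\pi(A)$ a.s.

(iii) For every $\varepsilon>0$ there is a process $W$, jointly stationary with $Z$, such that $P(W_0\ne Z_0)<\varepsilon$ and $I(W)<\infty$.

(iv) $Z_i=\zeta(S_i)$ for a measurable map $\zeta$ and a stationary Markov chain $S$. The conditional law of $Z_1$ given $S_0$ is $f(S_0,x)\pi(dx)$, and one of the following holds:

- (iv-a) $S$ is $\rho$-mixing and $E\int f(S_0,x)^2\pi(dx)<\infty$;
- (iv-b) $S$ satisfies (1.3) and $E\int f(S_0,x)^s\pi(dx)<\infty$ for some $s>2r$.

*Remark* 2.1. Condition (i) holds whenever the finite-dimensional laws have Lebesgue densities. Condition (ii) holds for every ergodic process.

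Call a sequence of symmetric measurable functions $T_n:E^n\to\mathbb R$ **stable** if
$$|T_n(z)-T_n(z')|\le\chi(j/n)$$
whenever $z$ and $z'$ differ in at most $j$ coordinates, where $\chi$ is nondecreasing and $\chi(0+)=0$. U-statistics with bounded kernels are stable.

Under (1.4), let $D_n$ be the number of $i\in[1,n]$ with $\sigma(i)\notin[1,n]$. For every $M$,
$$D_n\le2M+\#\{1\le i\le n:|\sigma(i)-i|>M\}.$$
Apply the ergodic theorem and let $M\to\infty$. This gives, for every stable sequence,
$$D_n/n\to0\quad\text{and}\quad T_n(Z_1,\dots,Z_n)-T_n(\xi_1,\dots,\xi_n)\to0\qquad\text{a.s.}\tag{2.1}$$

**THEOREM 2.1.** *Let $Z$ be stationary and absolutely regular. The following are equivalent.*

(a) *Condition* (i) *holds.*

(b) *$Z$ is a rearrangement of an i.i.d. sequence.*

(c) *Every stable sequence of statistics that converges a.s. to a constant for i.i.d. observations of law $\pi$ converges a.s. to the same constant for $Z$.*

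This rests on a description of all rearrangements, in which no mixing is assumed.

**THEOREM 2.2.** *A stationary process is a rearrangement if and only if it satisfies* (ii) *and* (iii).

**COROLLARY 2.1.** *Let $Z$ be stationary and ergodic. Suppose that the conditional law of $Z_0$ given $\{Z_i,i<0\}$ is a.s. absolutely continuous with respect to a fixed $\sigma$-finite measure. Then $Z$ is a rearrangement.*

*Remark* 2.2. Theorem 2.1 is not a case of Corollary 2.1. Let $U_i=(U_i^{m,l})_{1\le l\le m<\infty}$ be independent arrays of fair bits. Put $V_i^m=\sum_{l=1}^mU_{i-l}^{m,l}\bmod2$ and $Z_i=(U_i,(V_i^m)_{m\ge1})$. For $i\ge1$, either $V_i^m$ involves only $U_1,\dots,U_{i-1}$, or it contains a bit of $U_0$ that enters no other sum. Hence $\beta(2)=0$. Only finitely many bits of $(Z_1,\dots,Z_n)$ are constrained, so (i) holds. Yet the past determines all of $(V_0^m)_{m\ge1}$.

*Remark* 2.3. Stable statistics need not be averages. For $d\ge2$, the length of the shortest tour through $n$ points of $[0,1]^d$, divided by $n^{1-1/d}$, is stable with $\chi(t)=Ct^{1-1/d}$. So the theorem of Beardwood, Halton and Hammersley (1959) holds, with the same constant, for every rearrangement with values in $[0,1]^d$. It fails for general ergodic processes (Arlotto and Steele (2016)). On the other hand, (1.4) does not transfer central limit theorems, whose variances do feel the dependence.

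When (i) fails, one may ask how much of the sample is still part of an independent one. Let $C_n$ be the supremum, over all couplings, of the expected number of points that $Z_1,\dots,Z_n$ has in common with an i.i.d. sample of size $n$ from $\pi$, counted with multiplicity.

For finite $A\subset\mathbb Z$, choose a $\pi^A$-null set $N_A$ that carries the singular part of the law of $Z_A=(Z_i)_{i\in A}$. Say that $A$ is *free* if $Z_A\notin N_A$. Let $R_n$ be the largest size of a free subset of $\{1,\dots,n\}$. Up to null events it does not depend on the choice of the $N_A$.

**THEOREM 2.3.** *For every stationary absolutely regular process,*
$$\lim_{n\to\infty}\frac{C_n}{n}=\kappa:=\inf_{n\ge1}\frac{ER_n}{n}.$$
*Moreover $\kappa>0$, and $\kappa=1$ if and only if* (i) *holds.*

For an absolutely regular Metropolis chain whose target and proposals have Lebesgue densities, a set is free when it contains no repeated value. Then $\kappa$ is the acceptance rate.

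The next result shows that absolute regularity cannot be weakened to strong mixing.

**PROPOSITION 2.1.** *For any positive numbers $c_m$ there is a stationary process that satisfies* (i) *and $\alpha(m)\le\rho(m)\le c_m$ for all $m\ge1$, but is not a rearrangement.*

Unbounded kernels need more than (2.1), because a few observations can dominate the sum. They are handled by a one-sided representation in which every late observation moves by a small fraction of its index.

**THEOREM 2.4.** *Under* (iv), *$Z$ can be defined together with an i.i.d. sequence $\{\xi_j,j\ge1\}$ of law $\pi$ and a random bijection $\sigma$ of $\{1,2,\dots\}$ so that*
$$Z_n=\xi_{\sigma(n)}\ \text{ for all }n\ge1,\qquad\sigma(n)/n\to1\quad\text{a.s.}\tag{2.2}$$
*Whenever* (2.2) *holds, $U_n(h)\to\int h\,d\pi^k$ a.s. for every $k$ and every $h\in\mathcal L_1(\pi^k)$.*

No moment of $h$ under the joint laws of the process is assumed. For Markov chains the exponent 2 in (iv-a) is exact.

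**THEOREM 2.5.** *Let $Z$ be a stationary $\rho$-mixing Markov chain. The following are equivalent.*

(a) *The law of $(Z_0,Z_1)$ has a square integrable density with respect to $\pi^2$.*

(b) *$Z$ has a representation* (2.2).

(c) *$U_n(h)\to\int h\,d\pi^k$ a.s. for every $k$ and every $h\in\mathcal L_1(\pi^k)$.*

(d) *Statement* (c) *holds for $k=2$.*

## 3. Application to conditional U-statistics and discrimination

Let $Z_i=(X_i,Y_i)$ with $X_i\in\mathbb R^d$, and assume throughout this section that $X_0$ has a Lebesgue density. Let $\mu$ and $\nu$ be the laws of $X_0$ and $Y_0$, and let $Q_x$ be the conditional law of $Y_0$ given $X_0=x$. The function to be estimated is
$$m(\boldsymbol x)=\int h(y_1,\dots,y_k)\,Q_{x_1}(dy_1)\cdots Q_{x_k}(dy_k).$$
This is the regression function for $k$ independent test pairs. It is also the regression function for $k$ consecutive pairs when, given the covariates, the responses are independent with laws $Q_{X_i}$.

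In (1.2), take $W_{\boldsymbol i,n}(\boldsymbol x)=k_n^{-k}$ if $X_{i_j}$ is among the $k_n$ Euclidean nearest neighbors of $x_j$ for every $j$, and zero otherwise. Under (1.4) or (2.2) the $X_i$ are a.s. distinct, so ties occur only for a $\mu$-null set of points. Let $m_n^0$ be the same statistic computed from $\xi_1,\dots,\xi_n$.

**THEOREM 3.1.** (a) *If $Z$ is a rearrangement and $h$ is bounded, then for every sequence $1\le k_n\le n$,*
$$E\int|m_n-m_n^0|\,d\mu^k\to0 .$$

(b) *Let $k_n/\log n\to\infty$, $k_n/n\to0$ and $1\le q<\infty$. Assume either that $Z$ is a rearrangement and $h$ is bounded, or that* (iv) *holds and $h\in\mathcal L_q(\nu^k)$. Then*
$$\int|m_n-m|^q\,d\mu^k\to0\quad\text{a.s.}$$

PROOF. Write $B(x,t)$ for a closed ball. We use Stone's covering lemma in the form
$$\mu\{x:\mu(B(x,|x-z|))\le t\}\le c_d\,t\qquad(z\in\mathbb R^d,\ t>0),\tag{3.1}$$
where $c_d$ depends only on $d$ (Devroye, Györfi and Lugosi (1996), Lemma 11.1).

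Let $B_n(x)$ be the smallest closed ball about $x$ that contains $k_n$ covariates of the independent sample. Let $u_n(x)$ be the number of these neighbors that are not neighbors of $x$ in the dependent sample. Counting the tuples that enter only one of the two sums gives
$$|m_n(\boldsymbol x)-m_n^0(\boldsymbol x)|\le2\|h\|_\infty\sum_{j=1}^ku_n(x_j)/k_n.\tag{3.2}$$
Suppose that $B_n(x)$ contains $a$ points belonging only to the independent sample and $b$ points belonging only to the dependent one. Then $u_n(x)\le a+(b-a)^+\le a+b$. In all, $2D_n$ points belong to only one sample. By (3.1), for every $c>0$,
$$\int\frac{u_n}{k_n}\,d\mu\le\mu\{x:\mu(B_n(x))>ck_n/n\}+2c\,c_d\,D_n/n.\tag{3.3}$$
The variable $\mu(B_n(x))$ is a uniform order statistic with mean $k_n/(n+1)$. So the first term on the right has expectation at most $1/c$, and (a) follows from (2.1).

For (b), put $N=\lfloor n/2\rfloor$ and let $\mu_N$ be the empirical law of the first $N$ independent covariates. The relative deviation inequality (Anthony and Shawe-Taylor (1993)), applied to closed balls, gives
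$$P\Big\{\sup_B\frac{\mu(B)-\mu_N(B)}{\sqrt{\mu(B)}}>t\Big\}\le4(2N+1)^{d+1}e^{-Nt^2/4}.$$
Take $t^2=3k_n/(2n)$ and use the Borel–Cantelli lemma. Almost surely, for large $n$, every ball of mass at least $6k_n/n$ contains at least $k_n$ of these $N$ points. Hence the first term on the right of (3.3) eventually vanishes for $c=6$. Since $D_n/n\to0$ a.s. under either (1.4) or (2.2), in both cases
$$\int|m_n-m_n^0|\,d\mu^k\to0\quad\text{a.s. for bounded }h.\tag{3.4}$$

Now assume (iv) and use (2.2). For large $n$, the points $\xi_1,\dots,\xi_N$ all belong to the dependent sample. By (3.1), each $X_i$ is then a neighbor of a set of points of $\mu$-measure at most $6c_dk_n/n$. The weights sum to at most one, so Jensen's inequality and Theorem 2.4 give
$$\limsup_n\int|m_n|^qd\mu^k\le(6c_d)^k\int|h|^qd\nu^k\quad\text{a.s.}$$
Also $\int|m|^qd\mu^k\le\int|h|^qd\nu^k$. By linearity and density in $\mathcal L_q(\nu^k)$, it suffices to treat $h(\boldsymbol y)=\prod_j1_{A_j}(y_j)$.

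For such $h$, $m_n^0$ is within $k^2/k_n$ of a product of $k$ ordinary nearest neighbor regression estimates. Each of these is strongly consistent in $\mathcal L_1(\mu)$ (Devroye et al. (1994)). With (3.4) and boundedness, this proves (b) under (iv).

An i.i.d. sequence satisfies (iv), so $m_n^0$ is strongly consistent for every bounded $h$. The remaining case of (b) now follows from (3.4). □

Suppose that $h$ takes the values $1,\dots,M$, and that its value is to be predicted from the covariates of $k$ independent test pairs. Let $m^j$ and $m_n^j$ correspond to the kernel $1_{[h=j]}$, and predict an index that maximizes $m_n^j$. The conditional error probability $L_n$ and the Bayes risk $L^*$ satisfy
$$0\le L_n-L^*\le\sum_{j=1}^M\int|m_n^j-m^j|\,d\mu^k .$$
So, with $k_n$ as in Theorem 3.1(b), $L_n\to L^*$ a.s. whenever the training sequence is a rearrangement.

The comparison also covers rules that are not consistent. If $k_n$ is constant, (3.3) shows that a test point has the same labelled neighbors in both samples with probability tending to one. For two classes, the expected error of the nearest neighbor rule therefore tends to its i.i.d. limit $2E\{\eta(X_0)(1-\eta(X_0))\}$, where $\eta$ is the posterior probability of one class (Devroye, Györfi and Lugosi (1996), Chapter 5). Holst and Irle (2001) obtained this limit for a class of models that includes hidden Markov models. By Theorem 2.1 it holds for every stationary absolutely regular training sequence that satisfies (i).

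Consider now the model discussed by Harel and Puri (2004),
$$X_i=\Psi(Y_i)+\epsilon_i,\tag{3.5}$$
where $Y$ is stationary and the $\epsilon_i$ are i.i.d., have a density and are independent of $Y$. The process $(X_i,Y_i)$ is a rearrangement in each of the following cases.

1. $Y$ is absolutely regular, at any rate, and satisfies (i). Both properties pass to $(X_i,Y_i)$, and Theorem 2.1 applies.
2. $Y$ is any ergodic process with countably many states. Corollary 2.1 applies with the product of Lebesgue measure and counting measure.
3. $Y$ is a causal vector ARMA process whose i.i.d. innovations have a density. Corollary 2.1 applies with Lebesgue measure.

In the third case, let the innovations be nonsingular Gaussian, and let $S_i$ consist of the usual state vector and $\epsilon_i$. For Gaussian vectors the maximal correlation is the largest canonical correlation (Kolmogorov and Rozanov (1960)), so $S$ is $\rho$-mixing. Also
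$$E\int f^2d\pi=\prod_j(1-r_j^2)^{-1}<\infty,$$
where the $r_j<1$ are the canonical correlations between the state at time 0 and $Y_1$. Thus (iv-a) holds, and Theorem 3.1 gives strong consistency for every $h\in\mathcal L_q(\nu^k)$.

*Remark* 3.1. In (3.5) the $Y_i$ are in general not conditionally independent given the $X_i$. There $L^*$ is the Bayes risk for independent test pairs, which may differ from the Bayes risk for consecutive ones.

## 4. Proofs of the results of Section 2

The first lemma is a form of the predictable time change theorem for point processes; compare Kallenberg (1990). We prove it because our index set need not have a first element.

**LEMMA 4.1.** *Let $\{\mathcal F_a\}$ be an increasing family of $\sigma$-fields indexed by a countable totally ordered set. For each $a$, let $B_a\in\mathcal F_a$, and let $(e_a,V_a)$ be a random element of $(0,\infty)\times E$ whose restriction to $B_a$ is $\mathcal F_b$-measurable for all $b>a$. Suppose that, on $B_a$, its conditional law given $\mathcal F_a$ is $e^{-u}du\,f_a(x)\pi(dx)$. Let $f_a(x)$ and the real function $t_a(u,x)$ be jointly measurable with respect to $\mathcal F_a$ and the Borel sets. Define random measures on $\mathbb R\times E$ by*
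$$\lambda_a(\varphi)=1_{B_a}\int_0^{e_a}\!\!\int\varphi(t_a(u,x),x)f_a(x)\,\pi(dx)\,du .$$
*If $\sum_a\lambda_a$ is a.s. equal to a nonrandom $\sigma$-finite measure $\lambda$, then the points $(t_a(e_a,V_a),V_a)$ for which $B_a$ occurs form a Poisson process with intensity $\lambda$.*

PROOF. Let $\varphi\ge0$ be bounded and vanish outside a set of finite $\lambda$-measure. Put $\psi=1-e^{-\varphi}$ and
$$M_a=\exp\{-1_{B_a}\varphi(t_a(e_a,V_a),V_a)+\lambda_a(\psi)\}.$$
Off $B_a$ we have $M_a=1$. On $B_a$, let $c(u)=\int\psi(t_a(u,x),x)f_a(x)\pi(dx)$. Since $c(u)\le1-e^{-\|\varphi\|_\infty}$,
$$E(M_a\mid\mathcal F_a)=\int_0^\infty(1-c(u))\exp\Big\{-\int_0^u(1-c(v))\,dv\Big\}du=1.$$
By successive conditioning, every finite product of distinct $M_a$ has mean one. All these products are bounded by $e^{\lambda(\psi)}$. Dominated convergence gives
$$E\exp\Big\{-\sum_a1_{B_a}\varphi(t_a(e_a,V_a),V_a)\Big\}=\exp\{-\lambda(1-e^{-\varphi})\},$$
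which is the Laplace functional of the Poisson process. □

For the next two lemmas assume (ii) and (iii). Choose processes $W^{(j)}$, $j\ge1$, with $I(W^{(j)})<\infty$ and $P(W_0^{(j)}\ne Z_0)\le2^{-j}$. Taking them conditionally independent given $Z$ makes the whole family jointly stationary.

Independently of these and of each other, take i.i.d. positive integers $\gamma_i$ with $P(\gamma_i>m)=2^{-m}$, and i.i.d. standard exponential variables $e_{m,i}$ ($m\ge1$, $i\in\mathbb Z$). We work on the canonical space $\Omega$ of all these sequences, with its shift $\theta$.

Define the *level* of the site $i$ by
$$\ell_i=\min\{m\ge\gamma_i:\ W_i^{(j)}=Z_i\text{ for all }j\ge m\}.$$
Then $P(\ell_0>m)\le3\cdot2^{-m}$, so $\ell_0$ has finite entropy $H(\ell_0)$. Order the pairs $(m,i)$ lexicographically. Let $\mathcal G_{m,i}$ be generated by all the levels and by the values $Z_j$ with $(\ell_j,j)<(m,i)$, the other values being replaced by a fixed extra symbol.

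**LEMMA 4.2.** *On $\{\ell_0=m\}$, the conditional law of $Z_0$ given $\mathcal G_{m,0}$ has a jointly measurable density with respect to $\pi$.*

PROOF. Write $W=W^{(m)}$, $\boldsymbol\ell=(\ell_1,\dots,\ell_n)$ and $C=I(W)+H(\ell_0)$. Conditioning on $\boldsymbol\ell$ increases the mean relative entropy of $(W_1,\dots,W_n)$ by their mutual information, which is at most $nH(\ell_0)$. On the set $J=\{1\le i\le n:\ell_i\le m\}$ we have $Z_i=W_i$. Passing to a marginal therefore gives
$$E\,D\big(\mathrm{Law}(Z_J\mid\boldsymbol\ell)\,\|\,\pi^J\big)\le nC .$$

Let $\mathcal G_{m,i}^{[a,b]}$ be defined like $\mathcal G_{m,i}$, using only the sites in $[a,b]$. Expand the last relative entropy by the chain rule, taking the sites in the order of $(\ell_i,i)$. All terms are nonnegative. Keeping those of level $m$, we get
$$\sum_{i=1}^nE\Big\{1_{[\ell_i=m]}D\big(\mathrm{Law}(Z_i\mid\mathcal G_{m,i}^{[1,n]})\,\|\,\pi\big)\Big\}\le nC .$$
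By convexity of relative entropy and by stationarity, each term with $t<i\le n-t$ is at least
$$d_t=E\Big\{1_{[\ell_0=m]}D\big(\mathrm{Law}(Z_0\mid\mathcal G_{m,0}^{[-t,t]})\,\|\,\pi\big)\Big\}.$$
Letting $n\to\infty$ shows that $d_t\le C$ for all $t$.

Hence the conditional densities given $\mathcal G^{[-t,t]}_{m,0}$ exist on $\{\ell_0=m\}$. As $t$ increases they form a martingale under $P\times\pi$ that is bounded in $L\log L$. It is therefore uniformly integrable, and its limit is the required density. □

Denote this density by $f_{m,0}(x)$, set it equal to zero off $\{\ell_0=m\}$, and put
$$f_{m,i}=f_{m,0}\circ\theta^i,\qquad w_{m,i}(x)=e_{m,i}f_{m,i}(x).$$
Let $\mathcal F_{m,i}$ be generated by $\mathcal G_{m,i}$ and the $e_{m',j}$ with $(m',j)<(m,i)$. These $\sigma$-fields increase with $(m,i)$. On $\{\ell_i=m\}$, the conditional law of $(e_{m,i},Z_i)$ given $\mathcal F_{m,i}$ is $e^{-u}du\,f_{m,i}(x)\pi(dx)$.

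We regard $w_{m,i}(x)$ as an amount of time requested by site $i$ on the line $\mathbb R\times\{x\}$. The map $(\omega,x)\mapsto(\theta\omega,x)$ preserves $P\times\pi$. Let $\mathcal J$ be its invariant $\sigma$-field, and set
$$a_m=E_{P\times\pi}(w_{m,0}\mid\mathcal J),\qquad b_m=\sum_{j\ge m}a_j .$$

**LEMMA 4.3.** *Almost everywhere on $\Omega\times E$, $b_1=1$ and $b_m\ge2^{1-m}$ for all $m$.*

PROOF. Fix $m$ and a Borel set $A$. The variables
$$1_{[\ell_i=m,\,Z_i\in A]}-\int_Aw_{m,i}\,d\pi,\qquad i\ge1,$$
are martingale differences bounded in $\mathcal L_2$, so their averages tend to zero. By the $\mathcal L_1$ ergodic theorem,
$$\int_Aa_m\,d\pi=P(\ell_0=m,\,Z_0\in A\mid\mathcal I)\quad\text{a.s.},$$
where $\mathcal I$ is the invariant $\sigma$-field of $\theta$. Summing gives $\int_Ab_m\,d\pi=P(\ell_0\ge m,Z_0\in A\mid\mathcal I)$.

For $m=1$ this equals $\pi(A)$, by (ii). In general it is at least $P(\gamma_0\ge m,Z_0\in A\mid\mathcal I)$. The latter equals $2^{1-m}\pi(A)$, by (ii) and because the $\gamma_i$ are i.i.d. and independent of $Z$. Now let $A$ run through a countable algebra that generates the Borel sets. □

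**Proof of Theorem 2.2.** *Necessity.* Condition (ii) follows from (2.1). For (iii), choose $M$ with $P(|\sigma(0)|>M)<\varepsilon$, and take a further independent i.i.d. sequence $\xi'$ of law $\pi$. Put $W_i=Z_i$ if $|\sigma(i)-i|\le M$, and $W_i=\xi_i'$ otherwise. Then $(W_1,\dots,W_n)$ always equals one of at most $(2M+2)^n$ fixed selections of distinct coordinates of $(\xi,\xi')$. Its law is therefore at most $(2M+2)^n\pi^n$.

*Sufficiency. Step 1: allocating the time axis.* For each $(\omega,x)$ we define sets $F_1=\mathbb R\supset F_2\supset\cdots$, where $F_m$ is the time left unused by the levels below $m$. Given $F_m$, put
$$\Lambda_m(t)=\int_0^t1_{F_m}(v)\,dv,\qquad s_{m,i}=\sup_{j\le i}\Big\{\Lambda_m(j)+\sum_{l=j}^{i-1}w_{m,l}\Big\},\tag{4.1}$$
$$O_{m,i}=\{t\in F_m:\ s_{m,i}\le\Lambda_m(t)<s_{m,i}+w_{m,i}\},\qquad F_{m+1}=F_m\setminus\bigcup_iO_{m,i}.$$
This is the stationary queue of Loynes (1962), run on the clock $\Lambda_m$. Since $s_{m,i+1}\ge s_{m,i}+w_{m,i}$, all the sets $O_{m,i}$ are disjoint.

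Replacing $\omega$ by $\theta\omega$ replaces $\Lambda_m(t)$ by $\Lambda_m(t+1)-\Lambda_m(1)$ and $s_{m,i}$ by $s_{m,i+1}-\Lambda_m(1)$. This follows by induction on $m$, together with
$$O_{m,i}\circ\theta=O_{m,i+1}-1,\qquad F_m\circ\theta=F_m-1.\tag{4.2}$$

Write $|\cdot|$ for Lebesgue measure. We claim that
$$E_{P\times\pi}\big(|F_m\cap[0,1)|\ \big|\ \mathcal J\big)=b_m.\tag{4.3}$$
For $m=1$ this is Lemma 4.3. Suppose that it holds for $m$. By the ergodic theorem, $\Lambda_m(t)/t\to b_m>0$ a.e. as $t\to\pm\infty$. Thus $\Lambda_m$ maps Lebesgue measure on $F_m$ to Lebesgue measure on $\mathbb R$.

As $j\to-\infty$, the expression in braces in (4.1) is asymptotic to $(b_m-a_m)j=b_{m+1}j$, which tends to $-\infty$. So $s_{m,i}$ is finite and $|O_{m,i}|=w_{m,i}$ a.e. By (4.2),
$$\sum_iE_{P\times\pi}\big(|O_{m,i}\cap[0,1)|\ \big|\ \mathcal J\big)=\sum_iE_{P\times\pi}\big(|O_{m,0}\cap[-i,1-i)|\ \big|\ \mathcal J\big)=a_m .$$
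This proves (4.3) for $m+1$.

Since $\sum_ma_m=1$, we have $b_m\downarrow0$. Hence, for almost every $(\omega,x)$, the sets $O_{m,i}$ partition $\mathbb R$ up to a null set.

*Step 2: the Poisson process.* Put
$$t_{m,i}(u,x)=\inf\{t:\Lambda_m(t)>s_{m,i}+uf_{m,i}(x)\},$$
and replace this value by $i$ if it is not finite. The set $F_m$ depends only on the requests of the levels below $m$. The number $s_{m,i}$ depends in addition only on the $w_{m,l}$ with $l<i$. So $t_{m,i}$ is jointly measurable with respect to $\mathcal F_{m,i}$ and the Borel sets.

Apply Lemma 4.1 with $B_{m,i}=\{\ell_i=m\}$ and $V_{m,i}=Z_i$. The substitution $v=s_{m,i}+uf_{m,i}(x)$ shows that, almost surely,
$$\lambda_{m,i}(dt,dx)=1_{O_{m,i}(x)}(t)\,dt\,\pi(dx).$$
By Step 1, these measures sum to $dt\,\pi(dx)$. Consequently, with
$$\tau_i=t_{\ell_i,i}(e_{\ell_i,i},Z_i),$$
the points $(\tau_i,Z_i)$, $i\in\mathbb Z$, form a Poisson process with intensity $dt\,\pi(dx)$. Moreover $\tau_i\circ\theta=\tau_{i+1}-1$.

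*Step 3: returning to the integers.* The set $\mathcal T=\{\tau_i\}$ is a Poisson process of rate one. Given $\mathcal T$, the marks attached to its points are i.i.d. with law $\pi$.Regard the points of $\mathcal T$ as opening brackets and the integers as closing brackets, and match them in the usual way, as in Meshalkin (1959). At integer times, the difference of the two counts is a nondegenerate random walk with mean zero. It is unbounded above and below in both directions, so every bracket has a partner. The matching depends only on $\mathcal T$ and commutes with integer translations.

Let $\sigma(i)$ be the integer matched with $\tau_i$, and let $\xi_j$ be the mark of the point matched with $j$. Then $\sigma$ is a bijection, $\xi$ is i.i.d. with law $\pi$, and $Z_i=\xi_{\sigma(i)}$. Finally $\sigma(i)\circ\theta=\sigma(i+1)-1$ and $\xi_j\circ\theta=\xi_{j+1}$, which gives (1.4). □

**Proof of Corollary 2.1.** The conditional density with respect to the fixed measure vanishes a.e. where its expectation vanishes. Hence $Z_i$ has a conditional density $f_i$ with respect to $\pi$ given its past, and we may choose these densities stationary.

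With an independent i.i.d. sequence $\xi'$ of law $\pi$, put $W_i=Z_i$ if $f_i(Z_i)\le K$, and $W_i=\xi'_i$ otherwise. Given the past of $(Z,\xi')$, the law of $W_i$ is at most $(K+1)\pi$. So $I(W)\le\log(K+1)$, while $P(W_0\ne Z_0)\to0$ as $K\to\infty$. Theorem 2.2 applies. □

Absolute regularity enters through the following lemma.

**LEMMA 4.4.** *Let $Z$ be stationary and absolutely regular, let $L,g\ge1$ be integers and let $\varepsilon>0$. There is an ergodic process $W$ with marginal $\pi$, jointly stationary with $Z$, such that $I(W)<\infty$ and*
$$P(W_0=Z_0)\ge\frac{ER_L-L\varepsilon-L\beta(g)}{L+g}.\tag{4.4}$$

PROOF. Choose the sets $N_A$ consistently under translation. Divide $\mathbb Z$ into alternating blocks of length $L$ and gaps of length $g$, with an independent uniform phase. In each block select a largest free subset $A$ by a fixed rule.

With $A$ recorded relative to the start of the block, the pair $(A,Z_A)$ takes values in the disjoint union of the spaces $E^A$, $A\subset\{1,\dots,L\}$. By the definition of a free set, its law $Q$ is absolutely continuous with respect to $\Pi=\sum_A\pi^A$. Choose $K$ so that the minimum $Q\wedge K\Pi$ has mass at least $1-\varepsilon$.

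Let $\widetilde Q$ be the conditional law of $(A,Z_A)$ given the phase and all observations up to the end of the preceding block. The expected mass of $\widetilde Q\wedge Q$ is at least $1-\beta(g)$. So $Q'=\widetilde Q\wedge Q\wedge K\Pi$ has expected mass at least $1-\varepsilon-\beta(g)$.

Using an independent uniform variable, accept the block with probability $(dQ'/d\widetilde Q)(A,Z_A)$. Call a site *kept* if it lies in the selected subset of an accepted block. The probability $\vartheta$ that site 0 is kept is at least the right side of (4.4), and $\vartheta\le L/(L+g)<1$.

Let $\pi_0=P(Z_0\in\cdot\,,\ 0\text{ is kept})$ and $\pi'=(\pi-\pi_0)/(1-\vartheta)$. Put $W_i=Z_i$ at the kept sites, and fill the other sites with independent variables of law $\pi'$. Then $(Z,W)$ is stationary and $W_0$ has law $\pi$. The process $W$ is ergodic, being a factor of the product of a mixing system and a cyclic rotation.

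We have $\pi'\le\pi/(1-\vartheta)$ and $Q'\le K\Pi$. Hence, given the phase and the earlier values of $W$, the law of $W$ on one gap and the following block is at most
$$(2^LK+1)(1-\vartheta)^{-(L+g)}\pi^{L+g}.$$
Multiplying these bounds and taking marginals gives $I(W)<\infty$. □

**Proof of Theorem 2.3.** On the event that $A$ is free, the law of $Z_A$ is absolutely continuous. Hence subsets of a free set are a.s. free. It follows that $ER_n$ is subadditive, and $ER_n/n\to\kappa$.

In any coupling with an i.i.d. sample, a.s. no tuple of distinct coordinates of that sample lies in any $N_A$. So every set of sites that is matched with the independent sample is free. This gives $C_n\le ER_n$.

Conversely, the process $W$ of Lemma 4.4 is a rearrangement, by Theorem 2.2. Join $Z$ and the corresponding pair $(\xi,\sigma)$ conditionally independently given $W$. Then
$$C_n\ge nP(W_0=Z_0)-ED_n .$$
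By (2.1), $\liminf C_n/n$ is at least the right side of (4.4). Let $L\to\infty$, then $g\to\infty$ and $\varepsilon\to0$, to obtain $C_n/n\to\kappa$.

Since $R_1=1$, the same bound with $L=1$, large $g$ and small $\varepsilon$ shows that $\kappa>0$. Finally, $\kappa=1$ means that $R_n=n$ a.s. for every $n$, which is (i). □

**Proof of Theorem 2.1.** Under (i) we have $R_L=L$, so Lemma 4.4 gives (iii). Absolute regularity implies (ii). Thus (a) implies (b) by Theorem 2.2, and (b) implies (c) by (2.1).

Suppose that (i) fails. Then $P\{(Z_1,\dots,Z_k)\in N\}>0$ for some $k$ and some $\pi^k$-null set $N$. Let $nT_n$ be the largest number of disjoint $k$-tuples of distinct indices whose observations lie in $N$. This sequence is stable with $\chi(t)=t$. It vanishes a.s. for independent observations. For $Z$, the ergodic theorem applied to consecutive disjoint blocks gives $\liminf T_n>0$ a.s. Hence (c) fails. □

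**Proof of Proposition 2.1.** We may assume that $1\ge c_1\ge c_2\ge\cdots$. Put $\delta_j=c_j/4$ and choose integers $d_j\ge2^{j+5}\delta_j^{-2}$. Consider a centered stationary Gaussian sequence with variance one, covariance $\delta_j$ at lags $\pm j$, and covariance zero at the other nonzero lags. Its spectral density $1+2\delta_j\cos jt$ is at least $1/2$.

Let $Z^{(j)}$ consist of $d_j$ independent copies of this sequence. Take the $Z^{(j)}$ independent, and put $Z_i=(Z_i^{(j)})_{j\ge1}$.

On $n$ consecutive sites, the components with $j\ge n$ are i.i.d. in time, and the finitely many others have a nonsingular Gaussian law. So (i) holds. The cross-covariance operator between the times $i\le0$ and $i\ge m$ has norm at most $\sup_{j\ge m}\delta_j=\delta_m$. For Gaussian systems the maximal correlation equals the maximal linear correlation (Kolmogorov and Rozanov (1960)). Hence $\rho(m)\le2\delta_m\le c_m$.

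Let $h(x,y)$ be the indicator that $\langle x^{(j)},y^{(j)}\rangle>d_j\delta_j/2$ for some $j$. Chebyshev's inequality gives
$$\int h\,d\pi^2\le\sum_j\frac4{d_j\delta_j^2}\le\frac18,\qquad Eh(Z_0,Z_j)\ge1-\frac8{d_j\delta_j^2}\ge\frac78\quad(j\ge1).$$
Thus $EU_n(h)\ge7/8$ for all $n\ge2$. For a rearrangement, (2.1) would give $EU_n(h)\to\int h\,d\pi^2\le1/8$. □

We turn to the one-sided representation. Under (iv), let $e_1,e_2,\dots$ be i.i.d. standard exponential variables independent of $S$, and put
$$G_n(x)=\sum_{i=1}^ne_if(S_{i-1},x),\qquad G_0=0 .$$

**LEMMA 4.5.** *Under* (iv), *for every $\varepsilon\in(0,1)$,*
$$\sum_{n\ge1}\int P\{|G_n(x)-n|>\varepsilon n\}\,\pi(dx)<\infty .$$

PROOF. For $\pi$-almost every $x$, the sequence $V_i=e_if(S_{i-1},x)$ is stationary with mean one. Adjoining an independent i.i.d. sequence does not increase $\beta$ or $\rho$ (see Bradley (2005)). So the coefficients of $V$ are at most those of $S$.

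Assume (iv-b), and put $p=\min(4,s/r)>2$. For $2<p\le4$, a centered stationary sequence $V^0$ that satisfies (1.3) obeys
$$E\Big|\sum_{i=1}^nV_i^0\Big|^p\le Cn^{p/2}\|V^0_1\|_{pr}^p,$$
with $C$ depending only on $p$, $r$ and the bound on the mixing coefficients. This is the inequality of Yokoyama (1980); the form of the constant follows from Theorem 6.3 of Rio (2017) and Hölder's inequality. By Jensen's inequality,
$$\int\|V_1\|_{pr}^p\,d\pi\le\Big(\int EV_1^{pr}d\pi\Big)^{1/r}<\infty .$$
Markov's inequality now gives the result, since $\sum n^{-p/2}<\infty$.

Assume (iv-a). For a Markov chain, $\rho(m)$ is submultiplicative, so it decays geometrically. Shao ((1995), Theorem 1.1) then gives, for centered stationary sequences with these coefficients,
$$E\Big(\sum_{i=1}^nV_i^0\Big)^4\le C\big(n^2\|V_1^0\|_2^4+n\|V_1^0\|_4^4\big).$$
Put $v=EV_1^2\ge1$. For $n\ge2v/\varepsilon$, replacing $V_i$ by $V_i1_{[V_i\le n]}$ changes its mean by at most $v/n\le\varepsilon/2$. Therefore
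$$P\{|G_n(x)-n|>\varepsilon n\}\le nP(V_1>n)+C_\varepsilon\big(v^2n^{-2}+n^{-3}EV_1^41_{[V_1\le n]}\big).$$
Summed over $n\ge2v/\varepsilon$, each of the three terms is at most a constant, depending on $\varepsilon$ but not on $x$, times $v$. The smaller values of $n$ contribute at most $2v/\varepsilon$. Finally $v=2Ef(S_0,x)^2$ is $\pi$-integrable. □

**Proof of Theorem 2.4.** By Lemma 4.5, $G_n(x)\to\infty$ a.e. Apply Lemma 4.1 with index set $\{1,2,\dots\}$, with $\mathcal F_n$ generated by the $S_j$ and $e_j$ for $j<n$, and with
$$t_n(u,x)=G_{n-1}(x)+uf(S_{n-1},x).$$
It shows that the points $(\tau_n,Z_n)$, where $\tau_n=G_n(Z_n)$, form a Poisson process on $(0,\infty)\times E$ with intensity $dt\,\pi(dx)$. Let $\sigma(n)$ be the rank of $\tau_n$, and let $\xi_j$ be the mark of the point of rank $j$. Then $\xi$ is i.i.d. and $Z_n=\xi_{\sigma(n)}$. By the strong law for the Poisson process, it remains to show that $\tau_n/n\to1$ a.s.

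Fix $\varepsilon\in(0,1)$. Conditioning on $\mathcal F_n$ and using $e^{-u}=P(e_n>u)$, we find
$$\sum_nP\{|\tau_n-n|>\varepsilon n\}=\int E\sum_n\big|\{t\in[G_{n-1}(x),G_n(x)):|t-n|>\varepsilon n\}\big|\,\pi(dx).\tag{4.5}$$
Let $G_{n-1}\le t<G_n$.

- If $t>(1+\varepsilon)n$, put $j=\lfloor t/(1+\varepsilon)\rfloor\ge n$. Then $G_j>t\ge(1+\varepsilon)j$.
- If $t<(1-\varepsilon)n$, put $j=\lfloor t/(1-\varepsilon)\rfloor\le n-1$. Then $G_j\le t<(1-\varepsilon)(j+1)$, which is at most $(1-\varepsilon/2)j$ when $j\ge2/\varepsilon$.

A given $j$ arises from a set of $t$ of total length at most 2. So the inner sum in (4.5) is at most
$$1+2/\varepsilon+2\sum_{j\ge1}1_{[|G_j(x)-j|>\varepsilon j/2]} .$$
By Lemma 4.5, (4.5) is finite. The Borel–Cantelli lemma gives (2.2).

Under (2.2) we also have $\sigma^{-1}(j)/j\to1$. So for each $\varepsilon>0$, a.s. for all large $n$,
$$\{1,\dots,\lfloor(1-\varepsilon)n\rfloor\}\subset\{\sigma(1),\dots,\sigma(n)\}\subset\{1,\dots,\lfloor(1+\varepsilon)n\rfloor\}.$$
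For $h\ge0$, the sum in (1.1) therefore lies between the corresponding sums for two initial segments of $\xi$. By Hoeffding's strong law, all limit points of $U_n(h)$ lie between $(1-\varepsilon)^k\int h\,d\pi^k$ and $(1+\varepsilon)^k\int h\,d\pi^k$. Let $\varepsilon\to0$, and treat a general $h$ through its positive and negative parts. □

**Proof of Theorem 2.5.** Theorem 2.4 with $S=Z$ shows that (a) implies (b) and that (b) implies (c). Clearly (c) implies (d).

Assume (d). Let $g:E^2\to[0,\infty)$ be a Borel function with $\int g^2d\pi^2<\infty$. Since $g(Z_{n-1},Z_n)^2\le n^2U_n(g^2)$, the sequence $g(Z_{n-1},Z_n)/n$ is a.s. bounded.

We claim that $Eg(Z_0,Z_1)<\infty$. Otherwise, for every integer $c\ge1$, the events $A_n=\{g(Z_{n-1},Z_n)>cn\}$ satisfy $\sum P(A_n)=\infty$. For $|i-j|\ge2$,
$$|\mathrm{Cov}(1_{A_i},1_{A_j})|\le\rho(|i-j|-1)\{P(A_i)P(A_j)\}^{1/2}.$$
The coefficients $\rho(m)$ are summable, so the variance of $\sum_{i\le n}1_{A_i}$ is at most a constant times its mean. By Chebyshev's inequality, infinitely many $A_n$ occur a.s. As $c$ is arbitrary, this contradicts boundedness and proves the claim.

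Every atom of the law of $(Z_0,Z_1)$ is an atom of $\pi^2$. So the singular part of that law has no atoms. If it were nonzero, there would be a finite-valued $g\ge0$ vanishing $\pi^2$-a.e. with $Eg(Z_0,Z_1)=\infty$, contrary to the claim.

Hence the law has a density $p$, and $\int pg\,d\pi^2<\infty$ for every nonnegative $g\in\mathcal L_2(\pi^2)$. The uniform boundedness principle, applied to the functionals $g\mapsto\int\min(p,j)\,g\,d\pi^2$, gives $p\in\mathcal L_2(\pi^2)$. □

## References

Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T. and Weiss, B. (1996). Strong laws for L- and U-statistics, *Transactions of the American Mathematical Society*, **348**, 2845–2866.

Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications, *Discrete Applied Mathematics*, **47**, 207–217.

Arcones, M. A. (1998). The law of large numbers for U-statistics under absolute regularity, *Electronic Communications in Probability*, **3**, 13–19.

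Arlotto, A. and Steele, J. M. (2016). Beardwood–Halton–Hammersley theorem for stationary ergodic sequences: A counterexample, *Annals of Applied Probability*, **26**, 2141–2168.

Beardwood, J., Halton, J. H. and Hammersley, J. M. (1959). The shortest path through many points, *Proceedings of the Cambridge Philosophical Society*, **55**, 299–327.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*, Mathematisch Centrum, Amsterdam.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions, *Probability Surveys*, **2**, 107–144.

de Bernardini, D. F., Gallesco, C. and Popov, S. (2018). On uniform closeness of local times of Markov chains and i.i.d. sequences, *Stochastic Processes and Their Applications*, **128**, 3221–3252.

Devroye, L., Györfi, L., Krzyżak, A. and Lugosi, G. (1994). On the strong universal consistency of nearest neighbor regression function estimates, *Annals of Statistics*, **22**, 1371–1385.

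Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*, Springer, New York.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures, arXiv:2408.09341.

Harel, M. and Puri, M. L. (2004). Universally consistent conditional U-statistics for absolutely regular processes and its applications for hidden Markov models, *Annals of the Institute of Statistical Mathematics*, **56**, 819–832.

Hoeffding, W. (1961). The strong law of large numbers for U-statistics, Institute of Statistics Mimeo Series No. 302, University of North Carolina.

Holroyd, A. E. and Peres, Y. (2005). Extra heads and invariant allocations, *Annals of Probability*, **33**, 31–52.

Holst, M. and Irle, A. (2001). Nearest neighbor classification with dependent training sequences, *Annals of Statistics*, **29**, 1424–1442.

Kallenberg, O. (1990). Random time change and an integral representation for marked stopping times, *Probability Theory and Related Fields*, **86**, 167–202.

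Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes, *Theory of Probability and Its Applications*, **5**, 204–208.

Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times, *Proceedings of the Cambridge Philosophical Society*, **58**, 497–520.

Meshalkin, L. D. (1959). A case of isomorphism of Bernoulli schemes, *Doklady Akademii Nauk SSSR*, **128**, 41–44.

Neumann, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations, *Annals of Statistics*, **26**, 2014–2048.

Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements, *Journal of the European Mathematical Society*, **17**, 2545–2593.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, Berlin.

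Shao, Q.-M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences, *Annals of Probability*, **23**, 948–965.

Stute, W. (1991). Conditional U-statistics, *Annals of Probability*, **19**, 812–825.

Stute, W. (1994). Universally consistent conditional U-statistics, *Annals of Statistics*, **22**, 460–473.

Tsirelson, B. (2006). Brownian local minima, random dense countable sets and random equivalence classes, *Electronic Journal of Probability*, **11**, 162–198.

Yokoyama, R. (1980). Moment bounds for stationary mixing sequences, *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **52**, 45–57.
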